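\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\soc}{sc}

\title{EFX (and Pareto-Optimal) Allocations for Binary Chores\\ via Minimal Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the fair division of $m$ indivisible chores among $n$ agents with binary additive costs.
Tao, Wu, Yu and Zhou proved that an allocation that is both envy-free up to any item (EFX) and Pareto-optimal (PO) always exists and can be found in polynomial time.
We give a short direct proof of their theorem.
Choose an inclusion-minimal set of agents who can take, at no cost, every chore that is free for somebody.
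Let them do so, and deal the other chores round-robin with the chosen agents last.
No chore is ever reallocated, and the running time is $O(nm)$.
We also derive their EFX theorem for cancelable costs with binary marginals from the additive case, by a reduction that queries only bundles of size at most one.
\end{abstract}

\section{Introduction}

In \emph{fair division}, a set of items has to be shared among agents who may evaluate them differently.
An allocation is \emph{envy-free} if nobody prefers the bundle of another agent to her own.
Indivisible items can make this impossible, and a standard substitute is \emph{envy-freeness up to any item} (EFX), due to \citet{CKM19}.
When the items are \emph{chores}, EFX asks that an agent's envy disappear whichever single chore she drops.

EFX allocations of chores may fail to exist even for additive costs \citep{HT26}, so positive results need further structure.
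\citet{TWYZ25} studied costs with \emph{binary marginals}, under which one more chore raises the cost of a bundle by $0$ or $1$.
Their main theorem says that when such costs are additive, EFX can be achieved together with Pareto-optimality (PO) in polynomial time.

The difficulty lies in the chores of cost zero.
PO forces a chore that is free for somebody to go to an agent for whom it is free.
But that agent gains nothing by dropping it, so EFX requires her to envy no one.
Earlier proofs meet both requirements by moving chores between agents whenever EFX is violated.
We show that no violation arises if the recipients of the free chores are suitably chosen at the start.

\subsection{Our results}

We give new proofs of the two exact EFX existence theorems of \citet{TWYZ25}, which are Theorems~3.1 and~4.1 in the arXiv version of their paper.
The proofs use no external result.

\smallskip
\noindent
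{\bf Result 1} (Theorem~\ref{thm:additive}){\bf .}
For binary additive costs, a complete allocation that is EFX and PO can be computed in $O(nm)$ time.
\smallskip

The free chores go to a \emph{minimal cover}: a set of agents who can take all of them at no cost, and in which nobody is redundant.
By minimality, each member receives a chore that is free for her and costs $1$ to every other member.
Within the cover, this chore offsets the difference of one that round-robin may create among the remaining chores.
Members do not envy outsiders because they are served last, and outsiders satisfy EFX because they hold no free chore.

For cancelable costs, \citet{TWYZ25} design a second algorithm, which merges and swaps bundles and whose analysis goes through submodularity.
We show that any EFX algorithm for binary additive costs already handles this case.

\smallskip
\noindent
{\bf Result 2} (Theorem~\ref{thm:cancelable}){\bf .}
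For cancelable costs with binary marginals, a complete EFX allocation can be computed with $n(m+1)$ value queries and $O(nm)$ further time.
\smallskip

We do not revisit their partial and approximate guarantees for more general cost functions.

\subsection{Other Related Work}

The original algorithm for additive costs \citep{TWYZ25} first places the free chores at zero cost.
It then inserts the other chores one at a time and repairs each EFX violation by a reallocation.
The analysis is an induction over the rounds, with separate checks for the two agents involved in a repair and for all other agents, and gives the time bound $O(nm^2)$.
From that proof we keep the division of the chores into two classes and the use of social cost to certify PO.

\citet{LWZ26b} prove the theorem again, more generally for agents with unequal entitlements, a setting that we do not cover.
They obtain existence from a lexicographic potential with three components, and bound the length of a local search with two more potentials.
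For their results on lotteries, they split the chores that are costly to everyone evenly and use the free chores to offset the resulting envy, starting from an EFX and PO allocation already at hand.
Our allocation has this shape as well.
What we add is that any minimal cover produces it outright, so that no exchange step, fairness invariant or potential function is needed.

For restricted additive costs, which include binary additive ones, \citet{LWZ26a} obtain EFX by building the bundles first and choosing their owners afterwards.
Their efficiency guarantee is a $2$-approximation of the minimum social cost rather than PO.
They also point out that the holder of a free chore must be envy-free.
\citet{HPXZ26} give an algorithm for binary chores that combines EFX with equitability up to any item.
Covers appear in a hardness reduction of \citet{FSVX20} for equitable and PO allocations, where a vertex cover takes the free chores and the other agents take the costly ones.
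We need only an inclusion-minimal cover, which is easy to find.
That each set in a minimal cover has a private element is folklore, but we know of no earlier use of this fact to prove Result~1.

Binary marginals alone do not suffice for either result.
EFX and PO are incompatible for binary supermodular costs \citep{BNV23}, and binary XOS costs can rule out EFX even up to any factor below $2$ \citep{Chr26}.

\section{Preliminaries}

Let $N$ be a set of $n\ge 1$ agents and $M$ a set of $m\ge 1$ chores, also called items.
A \emph{bundle} is a subset of $M$.
We abbreviate $S\cup\{x\}$ to $S+x$ and $S\setminus\{x\}$ to $S-x$.
An \emph{allocation} $\bX=(X_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles, one for each agent.
In particular, all allocations in this paper are complete.

\paragraph{Cost Functions.}
Agent $i$ evaluates bundles by a function $c_i:2^M\to\mathbb{R}_{\ge0}$, and $c_i(e)$ stands for $c_i(\{e\})$.
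A \emph{value query} returns $c_i(S)$ for a given agent $i$ and bundle $S$.
We use three properties of a cost function $c$.
\begin{itemize}
\item \emph{Binary Marginals.}
For all $S\subseteq M$ and $e\in M$, the difference $c(S+e)-c(S)$ is $0$ or $1$.
Such a function is monotone.
\item \emph{Binary Additive.}
Every item has $c(e)\in\{0,1\}$, and $c(S)=\sum_{e\in S}c(e)$ for all $S\subseteq M$.
\item \emph{Cancelable} \citep{BCFF22}.
For all $S,T\subseteq M$ and $e\in M\setminus(S\cup T)$, the inequality $c(S+e)>c(T+e)$ implies $c(S)>c(T)$.
Equivalently,
\begin{equation}\label{eq:cancel}
c(S)\le c(T)\ \Longrightarrow\ c(S+e)\le c(T+e).
\end{equation}
\end{itemize}

\paragraph{Fairness.}
Agent $i$ \emph{envies} agent $j$ if $c_i(X_i)>c_i(X_j)$.
The allocation is \emph{EFX} if $c_i(X_i-e)\le c_i(X_j)$ for all $i,j\in N$ and all $e\in X_i$, including items $e$ of cost zero.

\paragraph{Efficiency.}
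An allocation is \emph{PO} if no other allocation lowers the cost of some agent while raising the cost of none.
The \emph{social cost} of $\bX$ is $\soc(\bX)=\sum_{i\in N}c_i(X_i)$.
Such an improvement would lower this sum, so every allocation of minimum social cost is PO.

\section{EFX and PO Allocations for Binary Additive Chores}

Throughout this section, all cost functions are binary additive.
An item $e$ is \emph{free} for agent $i$ if $c_i(e)=0$.
Following \citet{TWYZ25}, let
\[
M^0=\{e\in M: e\text{ is free for some agent}\},\qquad M^+=M\setminus M^0 .
\]
Call a set $C\subseteq N$ a \emph{cover} if every item of $M^0$ is free for some member of $C$.
Thus $N$ is a cover, and every superset of a cover is a cover.
A cover $C$ is \emph{minimal} if there is no $j\in C$ for which $C-j$ is a cover.
(If $M^0=\emptyset$, the only minimal cover is empty.)

\begin{theorem}\label{thm:additive}
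For binary additive cost functions, Algorithm~\ref{alg:cover} returns an EFX and PO allocation in $O(nm)$ time.
\end{theorem}

\begin{algorithm}[htbp]
\caption{Round-robin with a minimal cover served last}\label{alg:cover}
\KwIn{Binary additive cost functions $(c_i)_{i\in N}$ on $M$}
\tcp{Phase 1: find a minimal cover.}
$C\gets N$\;
\ForEach{$j\in N$}{
  \lIf{$C-j$ is a cover}{$C\gets C-j$}
}
\tcp{Phase 2: hand out the items.}
give each item of $M^0$ to any member of $C$ for whom it is free\;
list the agents in any order that puts the members of $C$ last\;
deal the items of $M^+$ one at a time, cycling through the list from its start\;
\KwOut{The resulting allocation $\bX$}
\end{algorithm}

Phase~1 ends with a cover, so Phase~2 is well defined.
This cover is minimal: if $j$ was kept, then $C-j$ was not a cover at her turn, and $C$ has only shrunk since.

Write $k_i=|X_i\cap M^+|$.
The items of $M^+$ cost $1$ to everyone, and every item of $M^0$ is free for its recipient.
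Hence
\begin{equation}\label{eq:costs}
c_i(X_i)=k_i\quad\text{and}\quad c_i(X_j)=k_j+c_i(X_j\cap M^0)\qquad\text{for all }i,j\in N.
\end{equation}

\begin{lemma}\label{lem:po}
The allocation $\bX$ minimizes the social cost, and is therefore PO.
\end{lemma}
\begin{proof}
By \eqref{eq:costs}, $\soc(\bX)=|M^+|$.
Every allocation pays this much for the items of $M^+$ alone.
\end{proof}

\begin{lemma}\label{lem:efx}
The allocation $\bX$ is EFX.
\end{lemma}
\begin{proof}
By monotonicity, we need only check pairs $i,j$ in which $i$ envies $j$.
Round-robin ensures $k_i\le k_j+1$, with equality only if $i$ precedes $j$ in the list.
So \eqref{eq:costs} gives
\[
k_j\ \le\ c_i(X_j)\ <\ c_i(X_i)\ =\ k_i\ \le\ k_j+1 .
\]
All terms are integers.
Hence $c_i(X_j)=k_j=k_i-1$, and $i$ precedes $j$.

Suppose that $i\in C$.
Then $j\in C$ too, because the members of $C$ come last.
By minimality, some item $f\in M^0$ is free for no member of $C-j$.
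This item must have gone to $j$, and it costs $1$ to $i$ because $i\in C-j$.
Now \eqref{eq:costs} yields $c_i(X_j)\ge k_j+1$, a contradiction.

Thus $i\notin C$, and so $X_i\subseteq M^+$.
For every $e\in X_i$ we get $c_i(X_i-e)=k_i-1=c_i(X_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
By Lemmas~\ref{lem:po} and~\ref{lem:efx}, only the running time remains.
For each item, store the number of members of $C$ for whom it is free.
Initializing these counters takes $O(nm)$ time and identifies $M^0$.
At the turn of agent $j$, the set $C-j$ is a cover exactly when every item free for $j$ has a counter of at least $2$.
This test and the update of the counters take $O(m)$ time per agent.
Phase~2 takes $O(n)$ time for the list and $O(n)$ time per item.
\end{proof}

\begin{remark}
Neither the minimality of $C$ nor its place in the list can be omitted.
Take two agents, two items that are free for both, and one item that costs $1$ to both.
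With the non-minimal cover $N$, each agent may receive a free item, and then the holder of the costly item violates EFX.
With a minimal cover served first, one agent receives everything and violates EFX.
\end{remark}

\section{EFX Allocations for Binary Cancelable Chores}

We now turn to cancelable cost functions with binary marginals.
Here the goal is EFX alone, since \citet{TWYZ25} give instances in this class in which no EFX allocation is PO.

\begin{theorem}\label{thm:cancelable}
If every agent has a cancelable cost function with binary marginals, then an EFX allocation exists and can be found with $n(m+1)$ value queries and $O(nm)$ further time.
\end{theorem}

EFX depends only on how each agent ranks the bundles, so it suffices to achieve it for cost functions that refine these rankings.
This is a standard device, used for goods by \citet{BCFF22} among others.
The next lemma shows that in our case the refinement can be taken binary additive.

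\begin{lemma}\label{lem:refine}
Let $c$ be cancelable with binary marginals, and let $D=\{e\in M: c(e)=c(\emptyset)+1\}$.
For all bundles $S$ and $T$, if $|S\cap D|\le|T\cap D|$, then $c(S)\le c(T)$.
\end{lemma}
\begin{proof}
Suppose that $c(A)=c(B)$ and that $U$ is disjoint from $A\cup B$.
Adding the items of $U$ one by one, and applying \eqref{eq:cancel} in both directions each time, gives $c(A\cup U)=c(B\cup U)$.
We use two cases of this fact, which \citet{TWYZ25} also note.
\begin{enumerate}
\item Take $A=\{e\}$ and $B=\emptyset$ with $e\notin D$.
Then deleting an item outside $D$ does not change the cost of a bundle.
\item Take $A=\{e\}$ and $B=\{f\}$ with $e,f\in D$.
Then replacing an item of $D$ in a bundle by an item of $D$ outside the bundle does not change its cost.
\end{enumerate}
Starting from $S$, delete all items outside $D$, and then replace the items of $(S\cap D)\setminus T$ by distinct items of $(T\cap D)\setminus S$.
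There are enough of the latter because $|S\cap D|\le|T\cap D|$.
The result is a subset of $T$ of cost $c(S)$, so $c(S)\le c(T)$ by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cancelable}]
For each agent $i$, query the empty bundle and the $m$ singletons to find $D_i=\{e\in M:c_i(e)=c_i(\emptyset)+1\}$.
Run Algorithm~\ref{alg:cover} on the binary additive functions $S\mapsto|S\cap D_i|$.
By Theorem~\ref{thm:additive}, this takes $O(nm)$ time and returns an allocation $\bX$ with
\[
|(X_i-e)\cap D_i|\le|X_j\cap D_i|\qquad\text{for all }i,j\in N\text{ and }e\in X_i .
\]
Lemma~\ref{lem:refine} turns each of these inequalities into $c_i(X_i-e)\le c_i(X_j)$.
\end{proof}

\end{document}
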